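\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Up}{\textbf{Up}}
\newcommand{\Down}{\textbf{Down}}
\newcommand{\One}{\textbf{One}}
\newcommand{\Two}{\textbf{Two}}
\newcommand{\Out}{\textbf{Out}}
\newcommand{\In}{\textbf{In}}
\newcommand{\X}{\textbf{X}}
\newcommand{\Y}{\textbf{Y}}
\renewcommand{\labelenumi}{(\alph{enumi})}

\begin{document}
\title{Higher-Order Payoff Knowledge and Learning\\ in Signaling Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fudenberg and He (2020) bound the outcomes of patient learning in signaling
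games when agents know that their opponents avoid dominated strategies. We
iterate this knowledge $k$ times and determine the sets of orders $k$ at which
a pure outcome of a generic game can be stable. With two sender types, orders
beyond the first make no difference. With three, the positive orders at which
the outcome is stable form an interval. With four or more, the set is finite or
cofinite and otherwise arbitrary. Any finite list of sets obeying these
restrictions is realized by a list of outcomes on an open set of games, under
all regular priors, with just one further stable outcome. The listed outcomes
can all be made universally divine, or all be made to fail divinity. Thus more
knowledge can repeatedly create and destroy the same outcome, and at no order
is divinity necessary, or universal divinity sufficient, for stability.

\medskip\noindent JEL classification codes C72, C73, D83
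\end{abstract}

\section{Introduction}

Predictions in a signaling game depend on what the receiver infers from signals
that no type sends in equilibrium. In a steady-state learning model these
inferences come from data: young senders try the unused signals, and receivers
see which types do so. A sender's willingness to try a signal depends on which
responses she thinks possible. What she knows about the receiver's payoffs can
therefore affect which equilibria persist.

Fudenberg and He (2020) study this effect when each side knows that the other
avoids dominated strategies. Under strictness conditions, they place the stable
outcomes between two refinements, rationality-compatible equilibrium (RCE) and
uniform RCE. Their paper suggests two routes to sharper predictions. One is to
relate stability to divine equilibrium (Banks and Sobel, 1987), which lies
between the same two refinements. The other, raised in a footnote to their
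Section 2.2, is to iterate the knowledge assumption. They observe that their
necessary condition extends, but know of no interesting example where this
matters. One might expect further rounds of knowledge to have little effect, or
else to narrow the predictions step by step, as they do for rationalizability.

This paper determines what further rounds can do to a pure outcome. Say that
agents have \emph{order-$k$ knowledge} if their priors are supported on the
strategies that survive $k$ rounds of deletion. Order 0 is the model of
Fudenberg and He (2018), and order 1 is that of Fudenberg and He (2020).
Theorem \ref{thm:upper} shows that in almost every game, the orders $k\ge1$ at
which a pure outcome is stable form a set of the following kind.
\begin{center}
\begin{tabular}{|c|l|}\hline
Number of types & Orders $k\ge1$ at which the outcome is stable\\\hline\hline
2 & all or none\\\hline
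3 & an interval\\\hline
4 or more & a finite or cofinite set\\\hline
\end{tabular}
\end{center}

Theorem \ref{thm:main}, the main result, shows that there is no other
restriction. Choose $m$ such sets and add the order 0 to any of them. On an open
set of games, there are $m$ outcomes that are stable at exactly the chosen
orders. One further outcome is stable at every order, and no other outcome,
pure or mixed, is stable at any. With four types, for instance, an outcome can
be stable exactly when $k$ is a prime below one hundred. The conclusion holds
for all priors that satisfy the regularity conditions of Fudenberg and He
(2020) on the relevant supports.

These results limit both routes. With two types, iterating knowledge
generically cannot improve the order-1 prediction about pure outcomes. With
three, a single extra round can raise the number of stable outcomes from one to
any given number, so no sequence of increasingly demanding refinements can
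track stability. And the $m$ outcomes can be made universally divine, or made
to fail divinity, whatever their patterns of stability.

The mechanism is as follows. How long a patient sender experiments with a
signal depends on the best payoff she thinks it could yield, even if the action
that yields it is almost never played. Ruling that action out makes her
experiment less. This can support an equilibrium or upset it, depending on
whether the receiver rewards or punishes her type. After the first round, an
action is ruled out only when some type is ruled out at the same signal, and
the change is immaterial unless at least two types remain. With $n$ types, a
signal can thus switch at most $n-2$ times between blocking an outcome and not
blocking it. Two switches let a signal block an outcome at a single order, and
many such signals produce any pattern. The construction must also time the
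deletions using a fixed number of types, aim each signal at one of the $m$
outcomes, and keep the added signals from creating stable outcomes of their own.

\subsection{Related Literature}

The learning model originates with Fudenberg and Levine (1993). Besides
Fudenberg and He (2020), the closest paper is Fudenberg and He (2026), which
treats order 0. Building on Lai and Robbins (1985) and Burnetas and Katehakis
(1996), it derives off-path beliefs that weight each type by the reciprocal of
a Kullback--Leibler information number. For almost all payoffs, this
characterizes the patiently stable outcomes in which each type sends one
signal. It also gives order-0 examples that separate learning from D1, the
Intuitive Criterion, and Kohlberg--Mertens stability.

The test in Section \ref{sec:test} is their characterization carried over to
order $k$, and the belief formula is theirs. We include a proof because our
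priors have restricted supports and because we need the test throughout an open
set of games. What is new here is the comparison across orders in Theorems
\ref{thm:upper} and \ref{thm:main}. That a never-optimal response can drive
experimentation is shown by examples in both of these papers, and Clark,
Fudenberg, and He (2022) give other reasons why dominated strategies matter for
learning. We know of no earlier result that distinguishes the stable outcomes
at two orders $k\ge1$.

Dekel, Fudenberg, and Levine (1999) add iterated payoff knowledge to
self-confirming equilibrium. Their concept does not model experimentation, and
restricting beliefs there narrows the predictions. Rubinstein (1989) and
Weinstein and Yildiz (2007) show that predictions can be sensitive to high
orders of belief about payoffs. The chain of deletions that times our
construction is a contagion argument of the kind they use.

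\section{Orders of Payoff Knowledge}

\subsection{Signaling Game Notation}

The sender (``she'') has a type $\theta\in\Theta$ drawn from a full-support
distribution $\lambda$, where $|\Theta|=n\ge2$. She sends a signal $s\in S$, and
the receiver (``he'') answers with an action $a\in A_s$. All sets are finite.
The payoffs $u_1(\theta,s,a)$ and $u_2(\theta,s,a)$ are extended linearly to
beliefs and mixed actions, and $\BR(p,s)$ is the set of best responses to $s$
under the belief $p\in\Delta(\Theta)$. Given the finite sets, a game is a point
$(u_1,u_2,\lambda)$. ``Open'' and ``almost every'' refer to this space.

An \emph{outcome} is a distribution over $(\theta,s,a)$ induced by a strategy
profile. It is \emph{pure} if each type $\theta$ sends a single signal
$s_\theta$ and each used signal $s$ meets a single action $a_s$. We identify a
pure outcome with these choices and write $v_\theta$ for the payoff of type
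$\theta$. It is \emph{strict} if each $a_s$ is the unique best response to the
Bayesian posterior, and $v_\theta>u_1(\theta,s,a_s)$ for each type $\theta$ and
each used signal $s\ne s_\theta$.

\begin{defn}
Let $A_s^0=A_s$ and $\Theta_s^0=\Theta$. For $k\in\mathbb N=\{0,1,\dots\}$,
define the \emph{best-case payoffs} and \emph{security levels}
\[
M_{\theta s}^k=\max_{a\in A_s^k}u_1(\theta,s,a),\qquad
w_\theta^k=\max_{s\in S}\min_{a\in A_s^k}u_1(\theta,s,a),
\]
and let
\[
\Theta_s^{k+1}=\{\theta:M_{\theta s}^k\ge w_\theta^k\},\qquad
A_s^{k+1}=\begin{cases}\bigcup_{p\in\Delta(\Theta_s^k)}\BR(p,s)&\text{if }
\Theta_s^k\ne\varnothing,\\ A_s^k&\text{otherwise.}\end{cases}
\]
Write $S_\theta^k=\{s:\theta\in\Theta_s^k\}$,
$\Pi_1^k=\times_\theta\Delta(S_\theta^k)$, and $\Pi_2^k=\times_s\Delta(A_s^k)$.
\end{defn}

Thus $S_\theta^{k+1}$ consists of the best responses of type $\theta$ to
strategies in $\Pi_2^k$. As in Pearce (1984), deletion stops at a signal once it
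can no longer be reached. By induction the sets decrease in $k$, so they are
eventually constant and $w_\theta^k$ is nondecreasing. The type--signal pairs
and actions that are never deleted form the \emph{reduced game}.

\subsection{Steady-State Learning with Order-$k$ Knowledge}

A unit mass of receivers is randomly matched each period with a unit mass of
senders, of whom a share $\lambda(\theta)$ have type $\theta$ for life. After a
match both agents observe $(\theta,s,a)$. Each agent survives with probability
$\gamma<1$ and is otherwise replaced by a newcomer. Agents discount by
$\delta<1$, know $\lambda$, and believe that the other population's aggregate
strategy is constant.

\begin{defn}
An \emph{order-$k$ prior} is a pair $g=(g_1,g_2)$ satisfying the following
regularity conditions.
\begin{enumerate}
\item The senders' prior $g_1$ on $\Pi_2^k$ is independent across signals. Each
marginal has a continuous positive density on the relative interior of
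$\Delta(A_s^k)$.
\item The receivers' prior $g_2$ on $\Pi_1^k$ is independent across types. On
the relative interior of $\Delta(S_\theta^k)$, the ratio of each marginal
density to some Dirichlet density is uniformly continuous and bounded away from
zero.
\end{enumerate}
A marginal on a one-point simplex is a point mass.
\end{defn}

Fix any optimal policies. A sender always chooses a signal with the highest
Gittins (1979) index for the discount factor $\delta\gamma$. A receiver best
responds to his current belief, and plays some action in $A_s^k$ if
$\Theta_s^k$ is empty. The index of $s$ is at most $M_{\theta s}^k$, and some
index is at least $w_\theta^k$. So play lies in $\Pi_1^{k+1}\times\Pi_2^{k+1}$
and never contradicts an order-$k$ prior.

Let $\mathscr R_1[\pi_2]$ be the average play of senders who face $\pi_2$ in
every period, with weight $(1-\gamma)\gamma^t$ on age $t$. Define
$\mathscr R_2[\pi_1]$ in the same way. Both maps are uniform limits of
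polynomials and hence continuous. A \emph{steady state} is a profile with
$\pi_1=\mathscr R_1[\pi_2]$ and $\pi_2=\mathscr R_2[\pi_1]$.

\begin{defn}
A profile is \emph{$\delta$-stable under $g$} if it is a limit of steady states
along some sequence $\gamma\to1$. It is \emph{patiently stable under $g$} if it
is a limit of $\delta$-stable profiles along some sequence $\delta\to1$, and its
outcome is then \emph{stable under $g$}. An outcome $o$ is \emph{stable at order
$k$} if it is stable under some order-$k$ prior. Let $K(o)\subseteq\mathbb N$ be
the set of these orders.
\end{defn}

Stability at order 1 is the rational patient stability of Fudenberg and He
(2020). By Brouwer's theorem and compactness, every prior has a stable outcome.

\section{A Test for Patient Stability}\label{sec:test}

\subsection{Information Numbers and Off-Path Beliefs}

Fix a strict outcome, an unused signal $s$, and an order $k$. Let
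$J_s^k=\{\theta:M_{\theta s}^k>v_\theta\}$ be the set of types who think they
might gain from $s$. For $\theta\in J_s^k$ and $\alpha\in\Delta(A_s^k)$, the
\emph{information number} is
\begin{align}
I_\theta(\alpha)&=\min\{\KL(\alpha\|\alpha'):\alpha'\in\Delta(A_s^k),\
u_1(\theta,s,\alpha')\ge v_\theta\}\notag\\
&=\max_{0\le\eta\le1/(M_{\theta s}^k-v_\theta)}\ \sum_{a\in\supp\alpha}\alpha(a)
\log\bigl(1+\eta\,(v_\theta-u_1(\theta,s,a))\bigr),\label{eq:dual}
\end{align}
where $\KL$ is Kullback--Leibler divergence. The second expression, due to Honda
and Takemura (2010), shows that $k$ enters only through $M_{\theta s}^k$. It
also shows that if every action in $\supp\alpha$ pays type $\theta$ the same
amount $d<v_\theta$, then
\begin{equation}\label{eq:pure}
I_\theta(\alpha)=\log\frac{M_{\theta s}^k-d}{M_{\theta s}^k-v_\theta}.
\end{equation}
The right side is an upper bound if these actions all pay at least $d$, and a
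lower bound if they all pay at most $d$.

A patient sender tries $s$ a number of times proportional to $1/I_\theta$. When
$u_1(\theta,s,\alpha)<v_\theta$ for all $\theta\in J_s^k$, we therefore define
the belief $Q(\alpha)\in\Delta(J_s^k)$ by
$Q(\alpha)(\theta)\propto\lambda(\theta)/I_\theta(\alpha)$.

\begin{defn}
A \emph{solution} at $s$ is a pair
$(p,\alpha)\in\Delta(J_s^k)\times\Delta(A_s^k)$ such that
$\supp\alpha\subseteq\BR(p,s)$, $u_1(\theta,s,\alpha)\le v_\theta$ for all
$\theta$, and $p(\theta)I_\theta(\alpha)/\lambda(\theta)$ is the same for all
$\theta\in J_s^k$. The outcome \emph{passes the order-$k$ test at $s$} if
$J_s^k=\varnothing$ or there is a solution.
\end{defn}

\begin{defn}
A solution is \emph{regular} if $u_1(\theta,s,\alpha)<v_\theta$ for all
$\theta\in J_s^k$ (so $p=Q(\alpha)$), the sets $\supp\alpha$ and $\BR(p,s)$ are
the same set $B=\{b_0,\dots,b_q\}$, and the map $h$ given by
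\[
h_i(\alpha')=u_2(Q(\alpha'),s,b_i)-u_2(Q(\alpha'),s,b_0),\qquad i=1,\dots,q,
\]
has a nonsingular derivative at $\alpha$ along $\Delta(B)$. The last condition
is vacuous if $q=0$.
\end{defn}

\begin{prop}\label{prop:test}
Fix an order-$k$ prior $g$. Let $o$ be a strict outcome with \emph{no ties},
meaning that $M_{\theta s}^k\ne v_\theta$ for all $\theta$ and all unused $s$.
\begin{enumerate}
\item If $o$ is stable under $g$, it passes the order-$k$ test at every unused
signal.
\item If every unused $s$ with $J_s^k\ne\varnothing$ has a regular solution,
then $o$ is stable under $g$.
\end{enumerate}
\end{prop}

\begin{prop}\label{prop:generic}
In almost every game, the following are equivalent for every $k$ and every pure
outcome: it is stable under some order-$k$ prior; it is stable under every
order-$k$ prior; it is strict and passes the order-$k$ test at every unused
signal.
\end{prop}

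All proofs are in the Appendix.

\subsection{Examples}

Second-order knowledge already matters in a small variation on Example 2 of
Fudenberg and He (2020). Three equally likely types choose between \Out, which
pays everyone 0, and \In, which has the following payoffs.
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
\In & \Up & \Down & \X\\\hline\hline
type 1 & $2,\ 1$ & $-1,\ 0$ & $z_1,\ -1$\\\hline
type 2 & $1,\ -c$ & $-1,\ 0$ & $z_2,\ -1$\\\hline
type 3 & $-1,\ -c$ & $-1,\ 0$ & $-1,\ 1$\\\hline
\end{tabular}
\end{center}
The action \X\ can be optimal only if type 3 might choose \In, which is
dominated for her. So senders think \X\ possible exactly when $k\le1$.

Let $o$ be pooling on \Out. Only types 1 and 2 might gain from \In. If
$I_2(\Down)<c\,I_1(\Down)$, then \Down\ gives a regular solution. Conversely,
any solution mixes \Up\ and \Down, with weight $x\le1/3$ on \Up\ so as to deter
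type 1. Hence \Down\ is a best response, $p(1)\le c\,p(2)$, and
$0<I_2(\alpha)\le c\,I_1(\alpha)$.

\begin{example}
Let $c=1/2$ and $(z_1,z_2)=(-1,10)$. For $k\le1$ we have
$I_2(\Down)/I_1(\Down)=\log1.1/\log1.5<1/2$. For $k\ge2$, any response that pays
type 2 at least 0 does the same for type 1, so $I_1\le I_2$ and there is no
solution. Thus $K(o)=\{0,1\}$, and the second round of knowledge destroys the
outcome.\hfill$\blacklozenge$
\end{example}

\begin{example}
Let $c=3$ and $(z_1,z_2)=(10,-1)$. For $k\ge2$ we have
$I_2(\Down)/I_1(\Down)=\log2/\log1.5<3$. For $k\le1$, the function $I_1$ is
convex in $x$, equals $\log1.1$ at $x=0$, and vanishes at $x=1/3$. Together with
Pinsker's inequality, this gives
\[
I_2\ge2(\tfrac12-x)^2>\tfrac3{10}(1-3x)\ge3I_1 .
\]
Thus $K(o)=\{2,3,\dots\}$, and the second round of knowledge creates the
outcome.\hfill$\blacklozenge$
\end{example}

\section{Patient Stability and the Order of Knowledge}

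\subsection{The Number of Types Limits the Effect of Knowledge}

\begin{defn}
A set $K\subseteq\mathbb N$ is \emph{2-admissible} if $K\setminus\{0\}$ is empty
or equals $\{1,2,\dots\}$. It is \emph{3-admissible} if $K\setminus\{0\}$ is an
interval of integers, possibly empty or unbounded. For $n\ge4$, it is
\emph{$n$-admissible} if it is finite or cofinite.
\end{defn}

\begin{thm}\label{thm:upper}
In almost every game with $n$ types, $K(o)$ is $n$-admissible for every pure
outcome $o$. Moreover, there are at most $(n-2)(|S|-1)$ orders $k\ge1$ such that
exactly one of $k$ and $k+1$ belongs to $K(o)$.
\end{thm}

The test at $s$ depends on $k$ only through $A_s^k$, which can shrink $n-1$ times
after the first round. The step that leaves a single type has no effect on
stability. By then the other types have already stopped experimenting with $s$,
so the extra knowledge cannot change whom the receivers see.

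\subsection{Every Admissible Pattern Occurs}\label{sec:construction}

\begin{thm}\label{thm:main}
Let $n\ge2$ and $m\ge1$, and let $K_1,\dots,K_m$ be $n$-admissible. There are a
nonempty open set of games with $n$ types and distinct strict outcomes
$o_0,o_1,\dots,o_m$ such that in each of these games, for every $k$ and every
order-$k$ prior, the set of stable outcomes is
\[
\{o_0\}\cup\{o_i:k\in K_i\}.
\]
The open set can be chosen so that $o_1,\dots,o_m$ are all outcomes of
universally divine equilibria, or so that none is the outcome of a divine
equilibrium.
\end{thm}

Some outcome besides $o_1,\dots,o_m$ is needed in general, since a stable outcome
exists even when every $K_i$ is empty.

We build one game, with a large parameter $\Lambda$, and state three lemmas about
it. Each holds for all large $\Lambda$ and, given $\Lambda$, for all games close
enough to this one.\footnote{Fudenberg and He (2020) use the same action set
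after every signal. To meet this convention, add copies of existing actions and
lower the receiver's payoff from each copy by 1. The copies are never best
responses and change no best-case payoff or security level, so the proofs are
unaffected.} The types $1,\dots,n$ are equally likely. \emph{Every sender payoff
that is not specified below equals $-3$.}

\subsubsection{Timing the deletions}

The signal \Out\ has an action \Up, which pays 0 to the receiver and to types 1
and 2, and pays 3 to the other types. If $n=2$ this is its only action. If
$n\ge3$ it also has an action \Down, which pays the receiver $1$ against types 1
and 2 and $-3$ against the others. We call these actions \emph{permanent}.

Every other signal has some permanent actions, which pay the receiver between
$-1$ and $0$ and include one called \Up. It may also have \emph{temporary}
actions. Let $\omega(x)=-1/(1+x)$, which is negative and increasing for $x>-1$.
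A temporary action with \emph{deadline} $r\in\mathbb N$ is specified as follows.
\begin{itemize}
\item If $r=0$, the action is omitted from the game.
\item If $r=1$, it pays the receiver $-2$ against every type.
\item If $r\ge2$, it pays the receiver $1$ against one type, its \emph{sponsor},
and $-2$ against the others. The sponsor gets $\omega(r-\frac52)$ from \Up\ at
this signal.
\end{itemize}

Let $N$ be an integer at least as large as every finite deadline used in Section
\ref{sec:trial}. If $n\ge3$, add a \emph{clock signal} $c_{\theta r}$ for each
type $\theta$ and each $r=0,\dots,N$. Its one permanent action \Up\ pays
$\omega(r)$ to type $\theta$ and 0 to the receiver. It also has a temporary
action with deadline $r$, sponsored when $r\ge2$ by some type other than
$\theta$. Deleting that action raises the security level of $\theta$. This
removes her from signals where she is a sponsor, which sets off further
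deletions.

\begin{lem}\label{lem:clock}
Permanent actions are never deleted. A temporary action with deadline $r$ belongs
to $A_s^k$ if and only if $k<r$.
\end{lem}

\subsubsection{Trial signals}\label{sec:trial}

The remaining signals are \emph{trial signals}. A trial signal $s$ has three
parameters:
\begin{itemize}
\item a pair $(x_s,y_s)$ of positive integers, where the $x_s$ differ across
signals;
\item a \emph{line} in the plane with slope $\sigma>0$, on which we fix a point
$(d_1,d_2)$ with $d_1,d_2\le-3$;
\item a \emph{window} $\{k:r_X\le k<r_Y\}$, where $0\le r_X<r_Y\le\infty$, or
$r_X=r_Y=0$ for the empty window.
\end{itemize}
Its actions and the payoffs of types 1 and 2 are as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}\hline
 & \Down & \One & \Up & \Two & \Y & \X\\\hline\hline
type 1 & $d_1$ & $x_s$ & $x_s$ & $e_s$ & $\Lambda/(2\sigma)$ & $-3$\\\hline
type 2 & $d_2$ & $d_2$ & $y_s$ & $\Lambda$ & $\Lambda$ & $\Lambda^2$\\\hline\hline
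target & $1/4$ & $5/12$ & $1/2$ & $3/4$ & $1$ if permanent & \\\hline
\end{tabular}
\end{center}
Here $e_s$ is either $-3$ or $x_s$. The choice matters only for divinity. The
first four actions are permanent, and \X\ is temporary with deadline $r_X$. The
action \Y\ is temporary with deadline $r_Y$ if $r_Y<\infty$, and permanent
otherwise. The sponsors at a trial signal are distinct types from
$\{3,\dots,n\}$. A window is therefore \emph{feasible} if at most $n-2$ of the
numbers $r_X,r_Y$ are finite and at least 2.

A permanent action with target $\tau$ pays the receiver $-(1-\tau)^2$ against
type 1 and $-\tau^2$ against the others. Among permanent actions he thus prefers
the one whose target is nearest to $p(1)$. For beliefs on $\{1,2\}$, he mixes
over at most two adjacent permanent actions, \Down\ is optimal exactly when
$p(1)\le1/3$, and \Up\ is uniquely optimal near $p(1)=1/2$.

If $s$ is \Out\ or a trial signal, let $o(s)$ be the outcome in which types 1 and
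2 send $s$, all other types send \Out, and every used signal meets \Up. Set
$(x_{\Out},y_{\Out})=(0,0)$. Each $o(s)$ is strict and has
$(v_1,v_2)=(x_s,y_s)$.

\begin{lem}\label{lem:pool}
At every order, every stable outcome is one of the outcomes $o(s)$.
\end{lem}

The payoffs at \Out\ keep the clock signals off the path of play. The actions
\One\ and \Two\ ensure that type 1 earns about $x_s$ at any trial signal $s$ that
is used, so she cannot be indifferent between two of them.

\begin{lem}\label{lem:window}
Each $o(s)$ has no ties. Consider its order-$k$ test at a trial signal $s'\ne s$.
\begin{enumerate}
\item If $k$ is outside the window of $s'$, or $(x_s,y_s)$ is strictly below the
line of $s'$, then there is a regular solution.
\item If $k$ is in the window of $s'$, $(x_s,y_s)$ is strictly above the line of
$s'$, and $x_s<x_{s'}$, then the test fails.
\end{enumerate}
\end{lem}

Before the window opens, type 2 hopes for \X\ and does nearly all the
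experimenting, so the receiver plays \Down. After it closes, type 1 can no
longer hope for \Y, and type 2 again does nearly all of it. Inside the window
their best-case payoffs are comparable, and the receiver's belief depends on
their equilibrium payoffs. We place the payoffs of $o_1,\dots,o_m$ on a parabola,
so that a line can separate any one of them from the rest.

\subsection{Comparison to Equilibrium Refinements}

Theorem \ref{thm:main} shows that the divinity refinements cannot replace either
bound of Fudenberg and He (2020), even under common knowledge of payoffs and
rationality.

\begin{cor}\label{cor:divine}
On an open set of two-type games, a strict outcome that is not divine is stable
at every order. On another, a strict outcome that is universally divine is
stable at no order.
\end{cor}

Payoff knowledge makes stability insensitive to the sender's payoffs from
actions deleted in the first round, except through their effect on which
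signals are dominated. No fixed order makes it depend on the reduced game alone.

\begin{cor}\label{cor:reduced}
For every $k\ge0$ and $m\ge1$, there are two three-type games with the same
reduced game and the following property. The first has one stable outcome at
each order up to $k$, and $m+1$ at each higher order. The second has those $m+1$
stable outcomes at every order.
\end{cor}

So an upper and a lower bound on order-$k$ stability that depend only on the
reduced game must sometimes be $m$ outcomes apart, however large $m$ is. Likewise,
any sequence of necessary conditions that becomes more demanding as the order
rises must, in the first game, admit $m$ unstable outcomes at order $k$.

\section{Conclusion}

For pure outcomes of generic games, the number of sender types determines how
stability can vary with the order of payoff knowledge. With two types, an analyst
who assumes first-order knowledge need not take a position on higher orders. With
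three, an outcome that is stable both at order 1 and under common knowledge is
stable at every order in between. With four, stability at finitely many orders
implies nothing about stability at any other.

Theorem \ref{thm:upper} does not cover mixed outcomes. When the receiver mixes on
the path of play, unlucky senders can abandon their best signal, and the belief
formula can fail (Fudenberg and He, 2026). Whether such outcomes show more
patterns with two or three types remains open.

\appendix
\section{Appendix}

Sections \ref{app:aux}--\ref{app:generic} establish the test. The two theorems are
proved from Section \ref{app:upper} on.

\subsection{Auxiliary Lemmas}\label{app:aux}

Let $u$ be a function on a finite set $A'$, with maximum $M$. For $c<M$ and
$\alpha\in\Delta(A')$, let
$I(\alpha,c)=\min\{\KL(\alpha\|\alpha'):\alpha'\in\Delta(A'),\ u(\alpha')\ge c\}$.
It is zero exactly when $u(\alpha)\ge c$.

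\begin{lem}\label{lem:info}
The function $I$ is finite and continuous. It is the infimum of
$\KL(\alpha\|\alpha')$ over full-support $\alpha'$ with $u(\alpha')>c$, and it
satisfies \eqref{eq:dual}. For $B\subseteq A'$, $I(\cdot,c)$ is continuously
differentiable on the part of the relative interior of $\Delta(B)$ where
$u(\alpha)<c$.
\end{lem}

\begin{proof}
Mix a feasible $\alpha'$ with weight $\epsilon$ on a full-support distribution
whose mean exceeds $c$. This raises the divergence by at most
$-\log(1-\epsilon)$, which gives the claim about the infimum, and hence finiteness
and upper semicontinuity. Lower semicontinuity follows from that of $\KL$ and
compactness.

Let $F(\eta)=\sum_{a\in\supp\alpha}\alpha(a)\log(1+\eta(c-u(a)))$ for
$0\le\eta\le1/(M-c)$. For feasible $\alpha'$ with finite divergence, Jensen's
inequality gives
\[
F(\eta)-\KL(\alpha\|\alpha')\le\log\sum_{a\in A'}\alpha'(a)\bigl(1+\eta(c-u(a))\bigr)\le0 .
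\]
So $\max F\le I$, with equality at $\eta=0$ if $u(\alpha)\ge c$. If $u(\alpha)<c$,
then $F$ is strictly concave. Its maximizer $\eta$ is positive and has
$F'(\eta)\ge0$, with equality unless $\eta=1/(M-c)$. The weights
$\alpha(a)/(1+\eta(c-u(a)))$ on $\supp\alpha$ sum to $1-\eta F'(\eta)$. Putting the
remaining mass on an action that pays $M$ yields a distribution with mean $c$ and
divergence at most $F(\eta)$. This proves \eqref{eq:dual}.

On the stated part of $\Delta(B)$, the maximizer is unique, is continuous in
$\alpha$, and keeps each logarithm finite. The envelope theorem gives the last
claim.
\end{proof}

In the next two lemmas we fix an order-$k$ prior and sequences
$\delta_j,\gamma_j\to1$. Let $\beta_j=\delta_j\gamma_j$ and $L_j=-\log(1-\beta_j)$.
Then $L_j\to\infty$, and $(1-\gamma_j)L_j\to0$ because $\beta_j\le\gamma_j$.

\begin{lem}\label{lem:sender}
Let $\pi_2^j\to\pi_2$ in $\Pi_2^k$, and fix $\theta$ and $s$. Let
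$u=u_1(\theta,s,\cdot)$ on $A'=A_s^k$, $M=M_{\theta s}^k$,
$\alpha=\pi_2(\cdot|s)$, and $v=\max_{s'}u_1(\theta,s',\pi_2(\cdot|s'))$. Let
$\nu_j=\mathscr R_1[\pi_2^j](s|\theta)/(1-\gamma_j)$.
\begin{enumerate}
\item If $u(\alpha)<v$, then $\mathscr R_1[\pi_2^j](s|\theta)\to0$.
\item If $M>v$, then $\liminf\nu_j/L_j\ge1/I(\alpha,v)$, where $1/0=\infty$.
\item Suppose $u(\alpha)<v$, and some $(s^*,a^*)$ has $u_1(\theta,s^*,a^*)=v$ and
$\pi_2^j(a^*|s^*)\ge1-\sqrt{1-\gamma_j}$ for large $j$. Then $\nu_j/L_j$ converges
to $1/I(\alpha,v)$ if $M>v$, and to $0$ if $M<v$.
\end{enumerate}
\end{lem}

\begin{proof}
We drop the index $j$ where possible.

\textbf{Step 1}: Posteriors. Let $\mu$ be the posterior on $\Delta(A')$ after $t$
responses with empirical distribution $\hat\alpha$. For each $\epsilon>0$ there is
$C$ such that, for all samples, Borel sets $E$, and points $\alpha'$,
\begin{align}
\mu(E)&\le C\exp\bigl(t\,[\epsilon-\textstyle\inf_E\KL(\hat\alpha\|\cdot)]\bigr),
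\label{eq:postup}\\
\mu\{\alpha'':\|\alpha''-\alpha'\|_1\le2\epsilon\}&\ge
C^{-1}\exp\bigl(-t\,[\epsilon+\KL(\hat\alpha\|\alpha')]\bigr).\label{eq:postlow}
\end{align}
Bounds of this kind go back to Diaconis and Freedman (1990). To prove them,
consider the sets $\{\alpha'':\alpha''\ge e^{-\epsilon}\alpha'\}$. They are
translates of one small simplex, so by full support and compactness their prior
probabilities are at least some $1/C$. On such a set,
$\|\alpha''-\alpha'\|_1\le2\epsilon$ and
$\KL(\hat\alpha\|\alpha'')\le\KL(\hat\alpha\|\alpha')+\epsilon$. The density of
$\mu$ relative to the prior is $e^{-t\KL(\hat\alpha\|\cdot)}/Z$, and taking
$\alpha'=\hat\alpha$ shows that $C^{-1}e^{-t\epsilon}\le Z\le1$. Both bounds
follow.

\textbf{Step 2}: Indices. Let $\rho$ be the unknown mean payoff from $s$, and let
$\Gamma$ be the Gittins index. This is the supremum over stopping times $T\ge1$ of
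$\mathbb E\sum_{i<T}\beta^iu(a_i)/\mathbb E\sum_{i<T}\beta^i$, so
$\mathbb E_\mu\rho\le\Gamma\le M$. Fix $c<M$ and $\eta,\epsilon>0$, and let $R$
bound $|u-c|$. There are constants $t_0,C',L_0$ with the following properties.
\begin{itemize}
\item[(i)] If $t\ge t_0$, then $|\mathbb E_\mu\rho-u(\hat\alpha)|\le\eta$.
\item[(ii)] If $t\ge t_0$, $u(\hat\alpha)\le c-2\eta$, and $\Gamma\ge c$, then
$t\,(I(\hat\alpha,c)-\epsilon)\le L+C'$.
\item[(iii)] If $L\ge L_0$ and $\mu(\rho\ge c+\eta)\ge e^{-(1-\epsilon)L}$, then
$\Gamma>c$.
\end{itemize}
Property (i) follows from \eqref{eq:postup} and Pinsker's inequality. For (ii),
$\Gamma\ge c$ requires
\[
0\le\mathbb E_\mu(\rho-c)+e^L\,\mathbb E_\mu(\rho-c)^+\le-\eta+Re^L\mu(\rho\ge c),
\]
and we apply \eqref{eq:postup}. For (iii), consider sending the signal
$T=\lceil L^2\rceil$ times and then continuing forever if and only if the average
of these $T$ payoffs exceeds $c+\eta/2$. By Hoeffding's inequality there is
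$\kappa>0$ such that the expected discounted gain over $c$ is at least
\[
-RT+\beta^Te^L\bigl[\eta(1-e^{-\kappa T})e^{-(1-\epsilon)L}-Re^{-\kappa T}\bigr].
\]
This tends to infinity with $L$, since $\beta^T\to1$. As posteriors have full
support, (iii) also implies:
\begin{itemize}
\item[(iv)] After any fixed sample, $\Gamma\to M$ as $\beta\to1$.
\end{itemize}

\textbf{Step 3}: Stopping times. Draw the responses to each signal in advance,
independently from $\pi_2^j$. Let $\tau_s(c)$ be the least $t$ such that the index
of $s$ after its first $t$ responses is below $c$. If $c>M$, then $\tau_s(c)=0$. We
claim that
\begin{align}
\limsup\mathbb E\tau_s(c)/L&\le1/I(\alpha,c)&&\text{if }u(\alpha)<c<M,\label{eq:U}\\
\mathbb P(\tau_s(c)>\ell L)&\to1&&\text{if }c<M\text{ and }0<\ell<1/I(\alpha,c),
\label{eq:L}\\
\mathbb P(\tau_s(c)<\infty)&\to0&&\text{if }c<u(\alpha).\label{eq:B}
\end{align}
For any neighborhood $U$ of $\alpha$, Hoeffding's inequality shows that
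$\mathbb P(\hat\alpha_t\notin U)$ decays exponentially in $t$, uniformly over large
$j$. In particular, the event $E(t_1)$ that $\hat\alpha_t\in U$ for all $t\ge t_1$
has probability close to one when $t_1$ is large.

For \eqref{eq:U}, take $\epsilon<I(\alpha,c)/2$, and choose $\eta$ and $U$ so that
$u\le c-2\eta$ and $I(\cdot,c)\ge I(\alpha,c)-\epsilon$ on $U$. By (ii), once $t$
exceeds both $t_0$ and $(L+C')/(I(\alpha,c)-2\epsilon)$, the event $\tau_s(c)>t$
implies $\hat\alpha_t\notin U$. Sum over $t$ and let $\epsilon\to0$.

For \eqref{eq:L}, Lemma \ref{lem:info} gives a full-support $\alpha'$ with
$u(\alpha')>c$ and $\ell\,\KL(\alpha\|\alpha')<1$. Choose $\epsilon,\eta,U$ so that
$u\ge c+\eta$ within distance $2\epsilon$ of $\alpha'$, and
$\ell(\epsilon+\KL(\cdot\|\alpha'))\le1-\epsilon$ on $U$. For large $j$, on
$E(t_1)$ the index exceeds $c$ for $t_1\le t\le\ell L$ by \eqref{eq:postlow} and
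(iii), and for $t<t_1$ by (iv).

For \eqref{eq:B}, choose $\eta$ and $U$ so that $u\ge c+\eta$ on $U$, and take
$t_1\ge t_0$. By (i) and (iv), $E(t_1)$ implies $\tau_s(c)=\infty$ for large $j$.
Suppose in addition that one response has probability at least
$1-\sqrt{1-\gamma}$. Leaving $U$ then requires a share of at least some $\zeta>0$ of
other responses. Taking $t_1\ge4/\zeta$ gives
\begin{equation}\label{eq:B2}
\mathbb P(\tau_s(c)<\infty)\le\sum_{t\ge t_1}2^t(1-\gamma)^{\zeta t/2}
=O((1-\gamma)^2).
\end{equation}

\textbf{Step 4}: Frequencies. We have
$\nu=\mathbb E\sum_t\gamma^t\mathbf1\{s\text{ is sent at age }t\}$. Let $s^*$ attain
$v$, and let $u(\alpha)<c<v$ with $c\ne M$. If $\tau_{s^*}(c)=\infty$, then $s$ is
sent at most $\tau_s(c)$ times. Hence
\[
\nu\le\mathbb E\tau_s(c)+\mathbb P(\tau_{s^*}(c)<\infty)/(1-\gamma).
\]
Part (a) follows from \eqref{eq:U} and \eqref{eq:B}. The upper bounds in (c) follow
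from \eqref{eq:U} and \eqref{eq:B2} as $c\uparrow v$.

Now let $v<c<M$, with $c$ different from every $M_{\theta s'}^k$, and let
$0<\ell<1/I(\alpha,c)$. While the index of $s$ is at least $c$, any other signal
$s'$ is sent at most $\tau_{s'}(c)$ times. So if $\tau_s(c)>\ell L$, then $s$ is
sent at least $\ell L$ times by age $\ell L+\sum_{s'\ne s}\tau_{s'}(c)$. By
\eqref{eq:U}, this age has mean $O(L)=o(1/(1-\gamma))$. With \eqref{eq:L}, we obtain
$\nu\ge(1-o(1))\ell L$. Letting $c\downarrow v$ proves (b) and completes (c).
\end{proof}

\begin{lem}\label{lem:receiver}
Let $\pi_1^j\in\Pi_1^k$, fix $s$, and let
$f_\theta^j=\lambda(\theta)\pi_1^j(s|\theta)$ and $|f^j|=\sum_\theta f_\theta^j$. If
$|f^j|>0$ and $f^j/|f^j|\to p$, then
\[
1-\mathscr R_2[\pi_1^j](\BR(p,s)\mid s)=O\bigl((1-\gamma_j)/|f^j|\bigr).
\]
\end{lem}

\begin{proof}
Suppose a receiver of age $t$ has met type $\theta$ in $N_\theta$ matches, and she
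sent $s$ in $N_{\theta s}$ of them. For priors satisfying our condition on $g_2$,
Proposition 1 of Fudenberg, He, and Imhof (2017) implies that for each $\epsilon>0$
there is $C$ such that, after every sample, the posterior mean of
$\pi_1(s|\theta)$ lies between
\[
(1-\epsilon)\frac{N_{\theta s}}{N_\theta+C}\quad\text{and}\quad
(1+\epsilon)\frac{N_{\theta s}+C}{N_\theta+C}.
\]
These bounds hold trivially if $s\notin S_\theta^k$ or $S_\theta^k=\{s\}$.

Suppose that $t|f|\ge C/\epsilon$, and that
$|N_\theta-t\lambda(\theta)|\le\epsilon t$ and
$|N_{\theta s}-tf_\theta|\le\epsilon t|f|$ for all $\theta$. Then his belief after
$s$ is within $O(\epsilon)$ of $f/|f|$. For small $\epsilon$ and large $j$, all his
best responses therefore lie in $\BR(p,s)$. By Bernstein's inequality, the
supposition fails with probability at most $C'e^{-\kappa t|f|}$, for positive
constants that do not depend on $j$ or $t$. Multiply by $(1-\gamma)\gamma^t$ and
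sum over $t$.
\end{proof}

By a diagonal argument, a patiently stable profile is a limit of steady states
$\pi^j$ along some sequences $\delta_j,\gamma_j\to1$. Lemma \ref{lem:sender}(a) and
Lemma \ref{lem:receiver} thus show that \emph{every patiently stable profile is a
Nash equilibrium}.

\begin{lem}\label{lem:survive}
If a strict outcome passes the order-$k$ test at every unused signal, then
$a_s\in A_s^k$ for every used $s$, and $v_\theta\ge w_\theta^k$ for every $\theta$.
\end{lem}

\begin{proof}
Let $\pi_2$ play $a_s$ at used signals. At an unused signal, let it play a solution
if $J_s^k\ne\varnothing$ and any action in $A_s^k$ otherwise. With the senders'
choices $s_\theta$, this is a Nash equilibrium. Suppose it lies in
$\Pi_1^i\times\Pi_2^i$ for some $i<k$. Then $s_\theta\in S_\theta^{i+1}$ and
$a_s\in A_s^{i+1}$, while the off-path responses lie in $A_s^k\subseteq A_s^{i+1}$.
By induction $\pi_2\in\Pi_2^k$, which gives both claims.
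\end{proof}

\subsection{Proof of Proposition \ref{prop:test}}

\begin{proof}
(a) Take steady states $\pi^j\to\pi$, where $\pi$ is a Nash equilibrium with outcome
$o$. By Lemma \ref{lem:receiver}, $\pi_2^j(a_s|s)=1-O(1-\gamma_j)$ at used signals,
so Lemma \ref{lem:sender}(c) is available. Let $s$ be unused with
$J_s^k\ne\varnothing$, and let $\alpha=\pi_2(\cdot|s)$. By Lemma
\ref{lem:sender}(b) and (c), $\pi_1^j(s|\theta)/((1-\gamma_j)L_j)$ tends to
$1/I_\theta(\alpha)\in(0,\infty]$ for $\theta\in J_s^k$, and to 0 for the other
types.

Hence $|f^j|/(1-\gamma_j)\to\infty$, and along a subsequence $f^j/|f^j|$ converges
to some $p\in\Delta(J_s^k)$. If every $I_\theta(\alpha)$ is positive, then
$p=Q(\alpha)$. Otherwise $p(\theta)I_\theta(\alpha)=0$ for all $\theta\in J_s^k$.
Lemma \ref{lem:receiver} gives $\supp\alpha\subseteq\BR(p,s)$, so $(p,\alpha)$ is a
solution.

(b) Take any $\delta_j,\gamma_j\to1$. We find steady states for all large $j$ whose
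outcomes converge to $o$. Since the sequences are arbitrary, it follows that for
each $\epsilon>0$, all $(\delta,\gamma)$ near $(1,1)$ have a steady state with
outcome within $\epsilon$ of $o$. Taking subsequential limits, first in $\gamma$ and
then in $\delta$, shows that $o$ is stable.

\textbf{Step 1}: The domain. We define a compact convex set
$D^j=\times_sD_s\subseteq\Pi_2^k$. For used $s$, let
$D_s=\{\alpha:\alpha(a_s)\ge1-\sqrt{1-\gamma_j}\}$, which is nonempty by Lemma
\ref{lem:survive}. For unused $s$ with $J_s^k=\varnothing$, let $D_s=\Delta(A_s^k)$.

At any other signal, take a regular solution $\alpha^*$ with support
$B=\{b_0,\dots,b_q\}$. Let $H$ be the derivative of $h$ at $\alpha^*$ in the
coordinates $[\alpha]=(\alpha(b_1),\dots,\alpha(b_q))$. Describe $\alpha$ by
$\xi=H([\alpha]-[\alpha^*])$ and the vector $z\ge0$ of probabilities of actions in
$A_s^k\setminus B$. Let $D_s=\{|\xi|\le\epsilon_1,\ \|z\|_1\le\epsilon_2\}$. For
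small $\epsilon_1$ and $\epsilon_2$, every $\alpha\in D_s$ strictly deters every
type and satisfies $\BR(Q(\alpha),s)\subseteq B$. If $q\ge1$, we can also arrange
that
\begin{equation}\label{eq:out}
\xi\cdot([\alpha']-[\alpha])>0\quad\text{whenever }|\xi|=\epsilon_1\text{ and }
\alpha'\in\Delta(\BR(Q(\alpha),s)).
\end{equation}
To see this, first let $z=0$ and put $h_0=0$. Then
\[
h(\alpha)\cdot([\alpha']-[\alpha])=\sum_{i=0}^q\alpha(b_i)
\bigl(\max_lh_l(\alpha)-h_i(\alpha)\bigr)\ge\min_i\alpha(b_i)\,\max_i|h_i(\alpha)|.
\]
Since $h(\alpha)=\xi+o(|\xi|)$, \eqref{eq:out} holds for small $\epsilon_1$. By
compactness and upper hemicontinuity of $\BR$, it continues to hold for $z\ne0$ if
$\epsilon_2$ is then chosen small enough.

\textbf{Step 2}: The aggregate response. Write
$\pi_2'=\mathscr R_2[\mathscr R_1[\pi_2]]$. We claim that for large $j$ and every
$\pi_2\in D^j$:
\begin{itemize}
\item $\pi_2'(\cdot|s)\in D_s$ at signals of the first two kinds;
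\item at signals of the third kind, $\pi_2'(\cdot|s)$ puts probability at most
$\epsilon_2$ outside $B$, and the inequality in \eqref{eq:out} holds with
$\alpha'=\pi_2'(\cdot|s)$ if $|\xi|=\epsilon_1$.
\end{itemize}
Otherwise, take a convergent subsequence of counterexamples. Against its limit,
$s_\theta$ is the unique best signal of each type $\theta$. By Lemma
\ref{lem:sender}(a), sender play converges to that of $o$. Lemma \ref{lem:receiver}
then gives $\pi_2'(a_s|s)=1-O(1-\gamma_j)$ at used signals. At a signal of the third
kind with limiting response $\alpha$, Lemmas \ref{lem:sender}(c) and
\ref{lem:receiver} give $\pi_2'(\BR(Q(\alpha),s)\mid s)\to1$. By Step 1, the claim
holds far along the subsequence, a contradiction.

\textbf{Step 3}: The fixed point. Define a continuous map from $D^j$ to itself as
follows. At signals of the first two kinds, and in the coordinates $z$, use
$\pi_2'$. Replace each $\xi$ by the projection of $\xi-\Xi$ on the ball of radius
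$\epsilon_1$, where $\Xi=[\pi_2'(\cdot|s)]-[\pi_2(\cdot|s)]$. Brouwer's theorem gives
a fixed point. If it had $|\xi|=\epsilon_1$, then $-\Xi$ would be a nonnegative
multiple of $\xi$, contrary to $\xi\cdot\Xi>0$. So $|\xi|<\epsilon_1$ and $\Xi=0$.
Thus $\pi_2'=\pi_2$, and we have a steady state. As in Step 2, the outcomes of these
steady states converge to $o$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:generic}}\label{app:generic}

\begin{proof}
For almost all $(u_1,u_2)$, each type's payoffs at distinct pairs $(s,a)$ are
distinct, and every square submatrix of each of the matrices
\[
\bigl(u_1(\theta,s,a)-v_\theta\bigr)_{\theta,a}\qquad\text{and}\qquad
\bigl(u_2(\theta,s,a)-u_2(\theta,s,b)\bigr)_{\theta,\,a\ne b}
\]
is nonsingular. The first matrix ranges over pure outcomes and unused $s$, and the
second over all $s$ and $b\in A_s$. Fix such payoffs. There are no ties, and
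$|\BR(p,s)|\le|\supp p|$ for all $p$. For $\lambda$ outside finitely many
hyperplanes, every pure Nash outcome is strict. By Proposition \ref{prop:test}, it
remains to show that for almost every $\lambda$ all solutions are
regular.\footnote{The set of games with a solution that is not regular is the
projection of a Borel set. It is therefore Lebesgue measurable, and Fubini's theorem
applies.} There are finitely many tests, and $J=J_s^k$ and the functions $I_\theta$
do not depend on $\lambda$.

Suppose a solution has $I_\theta(\alpha)=0$ for some $\theta\in J$. Then every type
in $\supp p$ has information number zero and is indifferent. So $\alpha$ is in the
kernel of the submatrix of the first matrix with rows $\supp p$ and columns
$\supp\alpha$. That submatrix has at least as many rows as columns, a
contradiction. Hence every solution strictly deters all types in $J$.

Let $\varnothing\ne B\subseteq B'\subseteq A_s$, with $B\subseteq A_s^k$ and
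$|B'|\le|J|$. Let $V$ be the space of $x\in\mathbb R^J$ for which
$\sum_\theta x_\theta u_2(\theta,s,b)$ is constant over $b\in B'$. Its dimension is
$|J|-|B'|+1$. Let $U$ be the set of $\alpha$ with support $B$ that strictly deter all
types in $J$. The map
\[
\Phi:V\times U\to\mathbb R^J,\qquad\Phi(x,\alpha)=(x_\theta I_\theta(\alpha))_{\theta\in J},
\]
is continuously differentiable on a domain of dimension $|J|-|B'|+|B|$. Its image is
null if $B\ne B'$. If $B=B'$, its critical values are null by Sard's theorem. These
null sets are cones, so for almost every $\lambda$ the vector
$\lambda_J=(\lambda(\theta))_{\theta\in J}$ avoids them all.

Take such a $\lambda$ and a solution, and let $B=\supp\alpha$ and $B'=\BR(p,s)$.
Define $x(\alpha')=(\lambda(\theta)/I_\theta(\alpha'))_{\theta\in J}$. Then
$x(\alpha)\in V$ and $\Phi(x(\alpha),\alpha)=\lambda_J$. So $B=B'$ and $D\Phi$ is
nonsingular at this point. If $Dh(\alpha)\xi=0$ for a tangent vector $\xi$, then
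$Dx(\alpha)\xi\in V$, because $h(\alpha)=0$. Differentiating
$x_\theta(\alpha')I_\theta(\alpha')=\lambda(\theta)$ shows that $(Dx(\alpha)\xi,\xi)$
is in the kernel of $D\Phi$. Hence $\xi=0$, and the solution is regular.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\begin{proof}
Take a game in which Proposition \ref{prop:generic} holds and the receiver has a
unique best response to each type at each signal. If $o$ is not strict, $K(o)$ is
empty. Otherwise $K(o)$ is the set of orders at which $o$ passes all its tests. The
test at $s$ depends on $k$ only through $A_s^k$, so $K(o)$ is finite or cofinite.

Assume $K(o)\ne\varnothing$, and let
$\bar k=\sup\{k:v_\theta\ge w_\theta^k\text{ for all }\theta\}$. By Lemma
\ref{lem:survive}, no element of $K(o)$ exceeds $\bar k$.

Suppose $1\le k\le\bar k$ and the test at $s$ has different results at orders $k$
and $k+1$. Then $A_s^{k+1}\ne A_s^k$, so $\Theta_s^k$ is a nonempty proper subset of
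$\Theta_s^{k-1}$. We claim that it has at least two elements. If instead
$\Theta_s^k=\{\theta\}$, then every $\theta'\ne\theta$ has
\[
M_{\theta's}^{k+1}\le M_{\theta's}^k\le M_{\theta's}^{k-1}<w_{\theta'}^{k-1}\le v_{\theta'}.
\]
So $J_s^k$ and $J_s^{k+1}$ are contained in $\{\theta\}$. The best response $a$ to
$\theta$ belongs to both $A_s^k$ and $A_s^{k+1}$. At either order, whether the set
$J$ is empty or equals $\{\theta\}$, the test is passed exactly when
$u_1(\theta,s,a)\le v_\theta$. This contradiction proves the claim.

A set of $n$ types can shrink at most $n-2$ times while keeping two elements. So on
the orders $1\le k\le\bar k+1$, each of the at most $|S|-1$ tests changes its result
at most $n-2$ times. As $o$ is unstable at all orders above $\bar k$, the bound on
the number of changes follows. For $n=2$ the bound is zero, so $K(o)$ is
2-admissible. For $n=3$, each test is passed on an interval of these orders, and
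$K(o)\setminus\{0\}$ is the intersection of the intervals.
\end{proof}

\subsection{Proof of Lemma \ref{lem:clock}}

\begin{proof}
We show by induction that the lemma holds at order $k$, and that $w_\theta^k$ equals
$0$ if $n=2$ and $\omega(\min\{k,N\})$ if $n\ge3$.

The formula for $w_\theta^k$ follows from the lemma at order $k$. Indeed, \Down\ pays
every type at most $-3$ at a trial signal, and also at \Out\ if $n\ge3$. A clock
signal $c_{\theta r}$ guarantees only $-3$ while $k<r$. Once $k\ge r$, it guarantees
$\omega(r)$ to $\theta$ and less than $\omega(r)$ to the others.

The lemma is immediate at order 0. Suppose both statements hold through order $k$.
Then $\Theta_s^k$ contains every type if $s=\Out$, and contains types 1 and 2 if $s$
is a trial signal. It contains $\theta$ if $s=c_{\theta r}$ and $k\le r$. The sponsor
of an action with deadline $r\ge2$ has best-case payoff $\omega(r-\frac52)$ at that
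signal, so she belongs to $\Theta_s^k$ exactly when $k\le r-2$.

A temporary action is the unique best response to its sponsor. It is strictly worse
than \Up\ under any belief that excludes her, and under every belief if its deadline
is 1. Each permanent action is the unique best response to some belief over the
types just listed. This gives the lemma at order $k+1$, except at clock signals with
$k>r$. There $A_s^k=\{\Up\}$ already, and the set stays the same.

The same sets arise in nearby games. The comparisons of receiver payoffs above are
strict. So is each comparison of $M_{\theta s}^k$ with $w_\theta^k$, except at the
unique signal that attains $w_\theta^k$, and that signal is retained in any game.
\end{proof}

\subsection{Proof of Lemma \ref{lem:pool}}

Let $\bar y=\max_sy_s$. The following fact is used here and in the next proof.
\begin{itemize}
\item[$(*)$] At a trial signal $s$, suppose a mixed best response to a belief on
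$\{1,2\}$ puts no weight on \Down\ and pays type 2 at most $\bar y+1$. Then it pays
type 1 within $1/4$ of $x_s$.
\end{itemize}
Such a response either mixes \One\ and \Up, or mixes \Up\ and \Two\ with weight
$O(1/\Lambda)$ on \Two. So $(*)$ holds for large $\Lambda$, also in nearby games.

\begin{proof}
Let $\pi$ be patiently stable at some order. It is a Nash equilibrium and a limit of
steady states $\pi^j$ with $\delta_j,\gamma_j\to1$.

\textbf{Step 1}: \Out\ meets \Up. This is trivial if $n=2$, so let $n\ge3$. Give
type 3 and a type $\theta\in\{1,2\}$ the same sequence of responses to \Out. They
have the same prior, and $u_1(3,\Out,\cdot)=2u_1(\theta,\Out,\cdot)+3$. So their
indices for \Out\ satisfy $\Gamma_3=2\Gamma_\theta+3$ after each sample.

Let $\tau$ be the first sample size at which $\Gamma_\theta<-5/4$. Since
$c_{\theta0}$ pays type $\theta$ a sure $-1$, she sends \Out\ at most $\tau$ times.
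Before that sample size $\Gamma_3\ge1/2$, while all other signals give type 3
negative payoffs. So type 3 sends \Out\ in each of her first $\tau$ periods. It
follows that $\pi_1^j(\Out|3)\ge\pi_1^j(\Out|\theta)$.

By property (iv) in the proof of Lemma \ref{lem:sender}, $\tau$ exceeds any fixed
number for large $j$. Hence $\pi_1^j(\Out|3)/(1-\gamma_j)\to\infty$. Any limit $p$ of
the distribution of types sending \Out\ has $p(3)\ge\max\{p(1),p(2)\}$. Under such a
belief \Down\ pays the receiver at most $-1/3$. Lemma \ref{lem:receiver} now gives
$\pi_2(\Up|\Out)=1$.

\textbf{Step 2}: Types 1 and 2 pool. By Step 1, types $3,\dots,n$ send \Out, types 1
and 2 earn at least 0, and no clock signal is used. Consider a used trial signal.
If its response included \Down, then type 2 would be among its senders and would
earn $d_2\le-3$. So the response excludes \Down. In particular, type 1 sends every
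used trial signal.

Some signal is sent by type 2 with a probability that is positive and at least that
of type 1. It is either \Out\ or a trial signal with $p(1)\le1/2$, so type 2's
equilibrium payoff is at most $\bar y$. No signal can pay her more. By $(*)$, every
used signal $s$ pays type 1 within $1/4$ of $x_s$. The $x_s$ are distinct integers,
so type 1 sends a single signal $s$.

Type 2 can then use only $s$ and \Out. If $s$ is a trial signal, its posterior has
$p(1)\ge1/2$, so it pays type 2 at least $y_s\ge1$ and she does not use \Out. In
either case the two types pool on $s$, and the outcome is $o(s)$.

Changing payoffs by at most $\epsilon$ changes every Gittins index by at most
$\epsilon$. Each conclusion above rests on a comparison with a positive margin that
does not depend on the order or the prior. So the argument applies to all games close
enough to this one.
\end{proof}

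\subsection{Proof of Lemma \ref{lem:window}}

\begin{proof}
Under $o(s)$, types $3,\dots,n$ earn 3 and have negative payoffs at every unused
signal. At a clock signal, or at \Out\ if it is unused, every payoff of every type
$\theta$ is below $v_\theta$. At a trial signal $s'\ne s$, Lemma \ref{lem:clock} gives
the best-case payoffs of types 1 and 2:
\[
(M_1,M_2)=\begin{cases}(\Lambda/(2\sigma),\ \Lambda^2)&\text{if }k<r_X,\\
(\Lambda/(2\sigma),\ \Lambda)&\text{if }r_X\le k<r_Y,\\
(x_{s'},\ \Lambda)&\text{if }k\ge r_Y.\end{cases}
\]
So there are no ties, and $\{2\}\subseteq J_{s'}^k\subseteq\{1,2\}$. If
$J_{s'}^k=\{2\}$, then $k$ is outside the window, and \Down\ with the belief in type 2
is a regular solution. Otherwise, by \eqref{eq:pure}, the odds of type 1 to type 2
under $Q(\Down)$ are
\[
\phi=\frac{I_2(\Down)}{I_1(\Down)}=\log\frac{M_2-d_2}{M_2-y_s}\Big/\log\frac{M_1-d_1}{M_1-x_s}.
\]
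As $\Lambda\to\infty$, $\phi$ tends to 0 outside the window. Inside the window it tends
to
\[
\frac1{2\sigma}\cdot\frac{y_s-d_2}{x_s-d_1}.
\]
This limit is below $1/2$ if $(x_s,y_s)$ is strictly below the line, and above $1/2$ if
the point is strictly above it.

In case (a), therefore, $\phi<1/2$. The action \Down\ is the unique best response to
$Q(\Down)$ and strictly deters every type, so it gives a regular solution.

In case (b), $\phi>1/2$. Suppose $(p,\alpha)$ is a solution. Since $\alpha$ deters both
types and $x_{s'}\ge x_s+1$, fact $(*)$ shows that $\alpha(\Down)>0$. So $\alpha$ mixes
\Down\ and \One, and $p(1)/p(2)\le1/2$. Both actions pay type 2 exactly $d_2$ and pay
type 1 at least $d_1$. By \eqref{eq:pure} and the bounds that follow it,
$I_2(\alpha)\ge I_2(\Down)>0$ and $I_1(\alpha)\le I_1(\Down)$. Then
$p(1)I_1(\alpha)=p(2)I_2(\alpha)$ requires $p(1)/p(2)\ge\phi>1/2$, a contradiction.

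In a nearby game, use the larger of type 2's payoffs from \Down\ and \One\ in the
lower bound on $I_2(\alpha)$, and multiply the odds by $\lambda(1)/\lambda(2)$. The
resulting expressions are continuous in the game, so the strict comparisons with
$1/2$ persist.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
\textbf{Step 1}: Choosing the trial signals. Write each $\mathbb N\setminus K_i$ as a
finite union of feasible windows. For $n=2$, the windows $\{0\}$ and $[1,\infty)$
suffice. For $n=3$, windows of the forms $\{0\}$, $[1,r)$, and $[r,\infty)$ suffice. For
$n\ge4$, every window is feasible.

Use the trial signals in the table. There is one signal $s_{iW}$ for each $i$ and each
window $W$ in the union for $i$. The numbers $x_{iW}$ are distinct integers greater than
$m^2$, and $b>m$ is an integer whose square exceeds all of them.
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
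signal & $(x_s,y_s)$ & line & window\\\hline\hline
$s_i$, $1\le i\le m$ & $(i^2,2i)$ & $y=x$ & $\varnothing$\\\hline
$s_{iW}$ & $(x_{iW},3x_{iW})$ & $y=x/i+i-1/(2i)$ & $W$\\\hline
$s_0$ & $(b^2,2b)$ & $y=3x-1/2$ & $\mathbb N$\\\hline
\end{tabular}
\end{center}
Let $o_i=o(s_i)$ for $i=0,\dots,m$. Fix $\Lambda$, and then an open neighborhood of the
game, for which Lemmas \ref{lem:clock}--\ref{lem:window} hold.

\textbf{Step 2}: The stable outcomes. Fix $k$ and an order-$k$ prior. By Lemma
\ref{lem:pool}, we need only consider the outcomes $o(s)$. They are strict and have no
ties, and $J_{s'}^k$ is empty at unused signals that are not trial signals. We apply
Proposition \ref{prop:test} with Lemma \ref{lem:window}.

If $s$ is \Out\ or some $s_{iW}$, then $(x_s,y_s)$ lies on $y=3x$. This is above the line
of $s_0$, and $x_s<b^2$. So $o(s)$ fails the test at $s_0$ and is not stable.

The other outcomes have payoffs $(l^2,2l)$ with $l\in\{1,\dots,m,b\}$. These points lie
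below the line of $s_0$, because $2l<3l^2-\frac12$. The height of $(l^2,2l)$ above the
line of $s_{iW}$ is
\[
2l-\frac{l^2}i-i+\frac1{2i}=\frac{\frac12-(l-i)^2}{i},
\]
which is positive if $l=i$ and negative otherwise. The signals $s_1,\dots,s_m$ have empty
windows. Hence $o_0$ has a regular solution at every unused trial signal. For $i\ge1$, so
does $o_i$, except at a signal $s_{iW}$ with $k\in W$, where it fails the test because
$i^2<x_{iW}$. Thus $o_0$ is stable, and $o_i$ is stable exactly when $k\in K_i$.

\textbf{Step 3}: Universal divinity. Say that a response \emph{weakly} or \emph{strictly
tempts} $\theta$ if it pays her at least or more than $v_\theta$. As in Fudenberg and He
(2020, Section 3.3), universal divinity iterates the following step at each unused
signal. A type is removed if every mixed best response to a belief over the remaining
types that weakly tempts her strictly tempts another type. If this would remove all
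types, none is removed.

Let $e_s=-3$ at all trial signals, and support $o_i$ by \Down\ at the unused ones. At
such a signal, types $3,\dots,n$ are removed at once. While type 1 remains, \Two\ is a
best response that strictly tempts type 2 and no one else. So type 2 is never removed,
and \Down\ is the best response to her. At the other unused signals no type is ever
tempted, and any best response will do. Hence $o_i$ is universally divine.

\textbf{Step 4}: Failure of divinity. Let $e_s=x_s$ instead, and consider $o_i$, $i\ge1$,
at the signal $s_0$. All actions there are permanent, so every mixed best response uses
at most two adjacent actions. One that weakly tempts type 2 must exclude \Down. Any
response that excludes \Down\ pays type 1 at least $b^2>i^2$ and strictly tempts her.
Types $3,\dots,n$ are never tempted.

Divinity therefore requires a belief on $\{1,2\}$ with
$p(2)/p(1)\le\lambda(2)/\lambda(1)$. Under such a belief \Down\ is not optimal, so type 1
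deviates. Hence $o_i$ is not divine. The comparisons in Steps 3 and 4 are strict, so they
hold throughout the neighborhood once it is small enough.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:divine} and \ref{cor:reduced}}

\begin{proof}
For Corollary \ref{cor:divine}, apply Theorem \ref{thm:main} with $n=2$ and $m=1$, first
with $K_1=\mathbb N$ and then with $K_1=\varnothing$.

For Corollary \ref{cor:reduced}, let $n=3$ and give each $i$ a single signal $s_{iW}$. In
the first game its window is $[0,k+1)$, which is feasible. In the second its window is
empty. Keep all other parameters the same. The games differ only in the temporary actions
\Y\ and in their sponsors' payoffs at those signals, none of which appear in the reduced
game. Step 2 above gives the stable outcomes of each.
\end{proof}

\end{document}
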